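\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,framed}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Reward Inequality in Information Propagation with Budgets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sponsor with at least two neighbours shares her whole budget among the agents who receive her information. Equal shares would discourage invitations, so we ask how much inequality is needed. Suppose that one of the $n$ agents can cut off $\delta$ others, that nobody can cut off more, and let $m=n-\delta-1$. We give a propagation incentive compatible mechanism under which, on every network, the largest reward is at most $(1+1/m)^\delta$ times the smallest. No such mechanism can guarantee less than $1+\delta/m$, and none can improve our bound at one pair $(m,\delta)$ without violating it at another. We also study the unique budget balanced mechanism that pays all non-inviters equally and leaves each agent indifferent about her own invitations. Its rewards are positive on all trees, which extends a theorem of Szeg\H{o}, but can be negative on acyclic networks.
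\end{abstract}

\section{Introduction}

Public funds and digital tokens are often handed out to people who learn about them from their friends. The recipients usually have the same claim to the money, so the sponsor would like to pay them equally. However, each newcomer then lowers the share of the person who invited her. Shi et al.~\cite{shi} modelled this situation and observed that uniform division is not propagation incentive compatible. In this paper, we ask how close to uniform division the sponsor can get while she spends the whole budget and nobody loses by inviting.

Rewards for referrals have been studied for lottery trees by Douceur and Moscibroda~\cite{douceur} and for multi-level marketing by Emek et al.~\cite{emek}. For a fixed budget, Shi et al.~\cite{shi} designed a scheme that passes money from layer to layer. Zheng et al.~\cite{zheng} gave a layered mechanism aimed at Sybil attacks, which spends the budget asymptotically. Chen and Li~\cite{chen} drew a uniformly random winner but let her ancestors withhold parts of the prize. Closest to our work, Gu et al.~\cite{gu} divided a reward among the branches of a tree in proportion to their sizes. They applied this rule to the dominator tree of the network, which records the critical agents of Li et al.~\cite{li}.

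These mechanisms were designed for other goals, and their rewards can be very unequal. Consider $\sqrt n$ disjoint paths of $\sqrt n$ agents each. In the scheme of Shi et al., a layer passes on at most a fixed fraction of what it receives, so the ratio of the largest to the smallest reward is exponential in $\sqrt n$. The rule of Gu et al.\ pays nothing below the second layer. Our mechanism has ratio $1+O(1/\sqrt n)$ on this network. We know of no earlier bounds on the best possible ratio.

Our tools come from three other areas. Shares that ignore an agent's own report were studied by de Clippel et al.~\cite{declippel}, and the device of disregarding the edges of a current candidate appears in the impartial selection mechanism of Fischer and Klimm~\cite{fischer}. We combine this device with reservoir sampling~\cite{vitter}. Finally, answering a question of Friedrichs and Lewy, Szeg\H{o}~\cite{szego} used Bessel functions to prove that for $k\ge2$ all Taylor coefficients of
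\begin{equation}\label{eq:szego}
\Big(\sum_{j=1}^k\prod_{l\ne j}(1-x_l)\Big)^{-1}
\end{equation}
are positive. Scott and Sokal~\cite{scott} extended nonnegativity to spanning-tree polynomials. We find that Szeg\H{o}'s coefficients are the rewards of a natural mechanism on $k$ disjoint paths, and we adapt the Bessel function method to arbitrary trees.

Assume that the sponsor has at least two neighbours. Let $\delta$ be the largest number of agents whom one agent can cut off, and let $m=n-\delta-1$. Our contributions are the following.
\begin{itemize}
\item We design a budget balanced and propagation incentive compatible mechanism whose rewards are positive and within a factor $(1+1/m)^\delta$ of each other on every network. They are thus asymptotically equal when $\delta=o(n)$. Strict incentives cost an extra factor arbitrarily close to $1$.
\item We prove that this guarantee is undominated, already on trees, and that for each single pair $(m,\delta)$ a factor $1+\delta/m$ is unavoidable.
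\item We show that budget balance, equal pay for non-inviters and indifference about one's own invitations determine one mechanism on acyclic networks. It is positive on all trees, but not on all acyclic networks.
\end{itemize}

Section~\ref{sec:model} contains the model and the lower bound. Section~\ref{sec:starter} gives a simple mechanism, which Section~\ref{sec:scheme} refines to meet that bound. Section~\ref{sec:equal} treats equal pay, Section~\ref{sec:practice} treats strict incentives and computation, and Section~\ref{sec:end} concludes.

\section{The Model}\label{sec:model}

We use the model of~\cite{shi} with the budget scaled to $1$. A \emph{network} $G$ is a finite directed graph on a source $S$, the sponsor, and a set $V$ of $n$ agents, all reachable from $S$. Agents have distinct integer names. An edge $(i,j)$ means that $i$ invites $j$. Cycles are allowed except in Section~\ref{sec:equal}. As in~\cite{shi}, we always assume that $S$ has at least two out-neighbours, since a single one could keep the whole budget by inviting nobody.

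A \emph{deviation} of agent $i$ is a network obtained by deleting a nonempty set of her outgoing edges and then all unreachable agents.

\begin{definition}
A \textbf{mechanism} assigns a reward $r_i(G)$ to each agent $i$ of each network $G$. It is \textbf{budget balanced} (BB) if the rewards always sum to $1$, and \textbf{individually rational} (IR) if they are always nonnegative. It is \textbf{propagation incentive compatible} (PIC) if $r_i(G)\ge r_i(G')$ for every deviation $G'$ of $i$. It is \textbf{strongly PIC} if this inequality is always strict, and \textbf{neutral} if it is always an equality.
\end{definition}

\begin{definition}
The \textbf{spread} of an IR mechanism on $G$ is $\max_i r_i(G)/\min_i r_i(G)$. It is $\infty$ if some reward is zero.
\end{definition}

Let $G^i$ be the network that remains when $i$ invites nobody. Let $V_i$ be its set of agents, which includes $i$, and let $n_i=|V_i|$. The agents in $D_i=V\setminus V_i$ \emph{depend} on $i$. Let $A_i$ be the set of agents on whom $i$ depends, that is, the other agents who lie on every path from $S$ to $i$. Put $a_i=|A_i|$ and $C_i=A_i\cup\{i\}$. The parameters of $G$ are
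\[
\delta=\max_i|D_i|,\qquad m=n-\delta-1,\qquad \gamma=\frac{\delta}{m},\qquad q=1+\frac1m .
\]
Thus $\min_i n_i=m+1\ge2$. We need the following standard facts about dominators.

\begin{lemma}\label{lem:chain}
Let $i$ be an agent of $G$.
\begin{enumerate}
\item[(a)] The set $C_i$ can be listed as $j_1,\dots,j_{a_i+1}=i$ so that $A_{j_s}=\{j_1,\dots,j_{s-1}\}$ and $V_{j_1}\subsetneq\dots\subsetneq V_i$. In particular, $n_{j_s}\ge m+s$.
\item[(b)] Let $G'$ be a deviation of $i$. Then $A_i(G')=A_i(G)$, and $(G')^j=G^j$ for all $j\in C_i$. For every agent $u$ of $G'$, we have $(G')^u\subseteq G^u$ and $A_u(G')\supseteq A_u(G)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), list $C_i$ along a simple path from $S$ to $i$, and let $s<t$. A path to $j_t$ avoiding $j_s$ could be continued to $i$ avoiding $j_s$, so $j_t$ depends on $j_s$. Conversely, an agent on whom $j_t$ depends precedes $j_t$ on our path and lies on every path to $i$. Paths in $G^{j_s}$ avoid $j_t$, so $V_{j_s}\subseteq V_{j_t}\setminus\{j_t\}$.

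For (b), no outgoing edge of $i$ belongs to a simple path from $S$ to $i$, or to $G^j$ with $j\in C_i$. This gives the two equalities. The two inclusions hold because every path of $G'$ is a path of $G$.
\end{proof}

We first quantify the failure of uniform division. For a given mechanism, let $R(m,\delta)$ be the supremum of its spread over all trees with parameters $(m,\delta)$, and read $1/\infty$ as $0$.

\begin{theorem}\label{thm:lower}
For every BB, IR and PIC mechanism and all $m,\delta\ge1$, we have $R(m,\delta)\ge1+\delta/m$ and
\begin{equation}\label{eq:lower}
\frac{m}{R(m,\delta)}+\sum_{t=1}^{\delta}\frac1{R(m,t)}\le m .
\end{equation}
Consequently, if $R(m,\delta)<q^\delta$, then $R(m,t)>q^t$ for some $1\le t<\delta$. If the mechanism is strongly PIC, then $R(m,1)>q$.
\end{theorem}

\begin{proof}
Let $T_0$ consist of $m+1$ agents invited by $S$. One of them, $c_0$, receives at least $1/(m+1)$. Form $T_t$ by attaching a path $c_0\to c_1\to\dots\to c_t$ of new agents. This tree has parameters $(m,t)$.

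By PIC, $c_0$ receives at least $1/(m+1)$ in every $T_t$. In $T_\delta$, the other $m+\delta$ agents share at most $m/(m+1)$, which gives $R(m,\delta)\ge1+\delta/m$. Under strong PIC this inequality is strict, which gives the last claim.

Every agent of $T_t$ receives at least $1/((m+1)R(m,t))$. By PIC, the same bound holds for the reward of $c_t$ in $T_\delta$. Adding the rewards in $T_\delta$, we get
\[
1\ge\frac1{m+1}\Big(1+\frac m{R(m,\delta)}+\sum_{t=1}^\delta\frac1{R(m,t)}\Big),
\]
which is \eqref{eq:lower}. The consequence follows from the identity $mq^{-\delta}+\sum_{t=1}^\delta q^{-t}=m$.
\end{proof}

\section{A Reservoir Mechanism}\label{sec:starter}

Under uniform division, agent $i$ could secure $1/n_i$ by inviting nobody. These amounts sum to more than $1$ whenever $\delta>0$. To cut them down to the budget, we define rewards as the winning probabilities of a lottery. The lottery explores the reported network without using the edges of its current candidate.

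\begin{framed}
\noindent\textbf{The Reservoir Mechanism}

\noindent\textsc{Input:} a network $G$.

\noindent Initially no agent is discovered and there is no holder. For $t=1,2,\dots$:
\begin{enumerate}
\item Consider the undiscovered agents who are invited by $S$ or by a discovered agent other than the holder. If there are none, stop.
\item Discover the one with the smallest name. With probability $1/t$, she replaces the holder.
\end{enumerate}
\noindent\textsc{Output:} for each $i$, the probability $p_i$ that she is the final holder.
\end{framed}

\begin{example}\label{ex:small}
Let $S$ invite agents $1$ and $2$, and let $1$ invite $3$. After two steps, each of $1$ and $2$ is the holder with probability $1/2$. In the first case the exploration stops. In the second case, $3$ is discovered and takes over with probability $1/3$. The rewards are $(1/2,1/3,1/6)$.
\end{example}

Define $P_i=\prod_{j\in A_i}(1-1/n_j)$. Lemma~\ref{lem:chain}(a) gives
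\begin{equation}\label{eq:basic}
P_i\ge\prod_{s=1}^{a_i}\Big(1-\frac1{m+s}\Big)=\frac m{m+a_i},\qquad n_i\ge m+1+a_i .
\end{equation}

\begin{proposition}\label{prop:res}
Agent $i$ is discovered with probability $P_i$. She is the final holder with probability $p_i=P_i/n_i$, and in that case the set of discovered agents is $V_i$. The mechanism is BB, IR and neutral, and its spread is at most $(1+\gamma)^2$.
\end{proposition}

\begin{proof}
Suppose that $i$ is discovered at step $t$. None of her edges has been used, so all agents discovered so far lie in $V_i$. While she is the holder, the exploration stays in $G^i$, and it stops exactly when all of $V_i$ has been discovered. A replaced holder never returns. Hence her conditional probability of being the final holder is
\[
\frac1t\prod_{s=t+1}^{n_i}\Big(1-\frac1s\Big)=\frac1{n_i}.
\]
If the final holder is $w$, then $i$ has been discovered if and only if $i\in V_w$, that is, $w\notin A_i$. So $i$ is discovered with probability $1-\sum_{j\in A_i}p_j$. By induction along the list in Lemma~\ref{lem:chain}(a), this equals $P_i$.

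BB and IR hold because the rewards form a probability distribution. Neutrality follows from Lemma~\ref{lem:chain}(b). By \eqref{eq:basic}, $a_i\le\delta$ and
\[
\frac1{(1+\gamma)n}\le p_i\le\frac1{m+1}\le\frac{1+\gamma}n. \qedhere
\]
\end{proof}

\section{An Equalizing Scheme}\label{sec:scheme}

For small $\gamma$, the bound above is about $1+2\gamma$, whereas the lower bound is $1+\gamma$. The factor $P_i$ is responsible: the premium of an inviter is paid by her dependants alone. We now move part of this cost to the other agents.

\subsection{The Bonus Scheme}

We give each discovered agent a chance to win at once, with odds $\kappa_i=\kappa_i(G)\ge0$.

\begin{framed}
\noindent\textbf{The Bonus Scheme}

\noindent\textsc{Input:} a network $G$ and odds $\kappa_i$.
\begin{enumerate}
\item Run the exploration of the reservoir mechanism.
\item Independently mark each agent $i$ with probability $\kappa_i/(1+\kappa_i)$.
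\item The first marked agent to be discovered wins. If no marked agent is discovered, the final holder wins.
\end{enumerate}
\noindent\textsc{Output:} for each $i$, her winning probability $r_i$.
\end{framed}

For $U\subseteq V$, write $K(U)=\prod_{u\in U}(1+\kappa_u)$. If $i$ is discovered, let $H_i$ be the set of agents discovered up to and including her. Then $C_i\subseteq H_i\subseteq V_i$. Writing $\E_i$ for expectation conditional on her discovery, Proposition~\ref{prop:res} gives
\begin{equation}\label{eq:reward}
r_i=P_i\kappa_i\,\E_i\Big[\frac1{K(H_i)}\Big]+\frac{P_i}{n_iK(V_i)} .
\end{equation}
The \emph{equalizing mechanism} is the bonus scheme with
\begin{equation}\label{eq:odds}
\kappa_i=\frac1{n_i}\Big(\frac1{P_i}-1\Big).
\end{equation}
With this choice, the coefficients $P_i\kappa_i$ and $P_i/n_i$ in \eqref{eq:reward} add up to $1/n_i$.

\begin{example}
In Example~\ref{ex:small}, the odds are $(0,0,1/3)$ and the rewards become $(1/2,1/4,1/4)$. The spread falls from $3$ to $2$, which is $q^\delta$ for $m=\delta=1$.
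\end{example}

\subsection{Properties of the Bonus Scheme}

Call the odds \emph{admissible} if every deviation $G'$ of any agent $i$ satisfies $\kappa_i(G')=\kappa_i(G)$ and $\kappa_u(G')\ge\kappa_u(G)$ for all $u\in V_i$.

\begin{lemma}\label{lem:pic}
With admissible odds, the bonus scheme is BB, IR and PIC. If every deviation of any agent $i$ strictly raises the odds of some $u\in V_i$, it is strongly PIC.
\end{lemma}

\begin{proof}
There is always exactly one winner, which gives BB and IR. A deviation of $i$ changes none of $P_i$, $V_i$ and $\kappa_i$. It does not change the conditional distribution of $H_i$ either, because the exploration runs inside $G^i$ until $i$ is discovered. The odds on $V_i\supseteq H_i$ do not fall, so neither term of \eqref{eq:reward} rises. If one of these odds rises strictly, the second term falls strictly.
\end{proof}

\begin{theorem}\label{thm:main}
The equalizing mechanism is BB, IR and PIC. On every network, its spread is at most $(1+1/m)^\delta\le e^\gamma$.
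\end{theorem}

\begin{proof}
By Lemma~\ref{lem:chain}(b), a deviation of $i$ preserves $P_i$ and $n_i$, and does not increase $P_u$ or $n_u$ for any $u\in V_i$. So the odds \eqref{eq:odds} are admissible, and Lemma~\ref{lem:pic} applies.

For the spread, put $\lambda=1/(nK(V))$. We show that $\lambda\le r_i\le q^\delta\lambda$ for every $i$. Since $C_i\subseteq H_i\subseteq V_i$, equation \eqref{eq:reward} gives $r_i\ge1/(n_iK(V_i))\ge\lambda$ and
\begin{equation}\label{eq:upper}
\frac{r_i}\lambda\le\frac n{n_i}K(D_i)\,\Big[P_i+(1-P_i)K(V_i\setminus C_i)\Big].
\end{equation}
By \eqref{eq:basic}, every agent $u$ satisfies
\begin{equation}\label{eq:one}
1+\kappa_u\le1+\frac{a_u}{m(m+1+a_u)}=q\cdot\frac{m+a_u}{m+a_u+1}.
\end{equation}
The right side is increasing in $a_u$ and less than $q$. Write $a=a_i$ and $d=|D_i|$.

First consider $D_i$, listed in nondecreasing order of $a_u$. If $u$ is the $s$-th agent, then by Lemma~\ref{lem:chain}(a), $A_u$ consists of $C_i$ and some earlier agents of the list. Thus $m+a_u\le m+a+s\le n_i+s-1$. As $n=n_i+d$, we obtain
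\begin{equation}\label{eq:inside}
K(D_i)\le\prod_{s=1}^dq\,\frac{n_i+s-1}{n_i+s}=q^d\,\frac{n_i}n .
\end{equation}

Next consider $V_i\setminus C_i$, which has $m+(\delta-d-a)$ members. Let $j$ be the first agent of $C_i$ in Lemma~\ref{lem:chain}(a), and let $U=V_j\setminus\{j\}$. Then $U\subseteq V_i\setminus C_i$ and $|U|\ge m$. Each $u\in U$ is reached by a path whose agents all lie in $U$, so $A_u\subseteq U$. If we list $U$ in nondecreasing order of $a_u$, its $s$-th agent therefore has $a_u\le s-1$. By \eqref{eq:one}, the first $m$ agents contribute a factor of at most
\[
\prod_{s=1}^mq\,\frac{m+s-1}{m+s}=\frac{q^m}2<2
\]
to $K(V_i\setminus C_i)$. Each remaining agent contributes at most $q$, so
\begin{equation}\label{eq:outside}
K(V_i\setminus C_i)\le2q^{\delta-d-a},\qquad\text{where }\delta-d-a\ge0 .
\end{equation}

Substitute \eqref{eq:inside} and \eqref{eq:outside} into \eqref{eq:upper}. Since $1-P_i\le a/m$, we conclude that
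\[
\frac{r_i}\lambda\le q^{\delta-a}(2-P_i)\le q^{\delta-a}\Big(1+\frac am\Big)\le q^\delta. \qedhere
\]
\end{proof}

By Theorem~\ref{thm:lower}, the worst spread of this mechanism is exactly $q^\delta$ for every pair $(m,\delta)$. Any BB, IR and PIC mechanism with a better guarantee at one pair has a worse guarantee at another. The two theorems also show that the worst-case spread can tend to $1$ along a sequence of parameters if and only if $\delta/n\to0$.

\section{Equal Pay for Silent Agents}\label{sec:equal}

Call an agent \emph{silent} if she has no outgoing edge. For a mechanism with the guarantee $q^\delta$, the inequalities that prove \eqref{eq:lower} are tight. Hence, on the trees $T_\delta$, all silent agents are paid equally, and each inviter receives exactly what silence would give her. We ask whether these two properties can hold on every acyclic network.

Suppose that a neutral BB mechanism pays all silent agents of $G$ the same amount $f(G)$. Agent $i$ is silent in $G^i$, so
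\begin{equation}\label{eq:rec}
r_i(G)=f(G^i),\qquad\sum_{i\in V}f(G^i)=1 .
\end{equation}
An acyclic network has at least one silent agent. Her term in the sum is $f(G)$, while the terms of inviters involve networks with fewer edges. So \eqref{eq:rec} has exactly one solution on acyclic networks, and exactly one on trees. Conversely, the solution is neutral and BB and pays silent agents equally. We call it the \emph{equal-pay mechanism}.

The difficulty is IR, because the silent agents receive whatever the inviters leave. Let $f(l_1,\dots,l_k)$ denote the value on $k$ disjoint paths with $l_1,\dots,l_k\ge1$ agents, and let $\Phi=\sum f(l_1,\dots,l_k)\prod_jx_j^{l_j-1}$. Then \eqref{eq:rec} reads
\[
\Phi\cdot\sum_j\frac1{1-x_j}=\prod_j\frac1{1-x_j},
\]
so $\Phi$ is the function \eqref{eq:szego}. Positivity of the rewards on disjoint paths is therefore precisely Szeg\H{o}'s theorem.

\subsection{Trees}

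\begin{theorem}\label{thm:tree}
On every tree in which $S$ has at least two children, the equal-pay mechanism gives every agent a positive reward. Moreover, for every $\eta>0$ there is $\gamma_0>0$ such that, on all such trees with $\gamma\le\gamma_0$, every reward is at least $(1-\eta)/n$.
\end{theorem}

We use the function $J(x)=J_0(2\sqrt x)=\sum_{k\ge0}(-x)^k/(k!)^2$ and three classical facts~\cite{watson}.
\begin{enumerate}
\item[(J1)] A rotation invariant random vector $Z$ in the plane has characteristic function $\E J(t|Z|^2)$ at frequencies of length $2\sqrt t$.
\item[(J2)] For $x\ge0$ and $s>0$, we have $\int_0^\infty e^{-st}J(xt)\,dt=e^{-x/s}/s$.
\item[(J3)] There is $c>0$ with $|J(x)|\le(1+cx)^{-1/4}$ for all $x\ge0$. Indeed, $J(x)=1-x+O(x^2)$ near $0$, $|J(x)|<1$ for $x>0$, and $J(x)=O(x^{-1/4})$ at infinity.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:tree}]
Identify a tree network with the rooted forest $F$ obtained by removing $S$. Let $[F]$ be the tree formed by placing a new root agent above the roots of $F$.

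\emph{Step 1: an integral for $f$.} Define functions $\psi_F$ on $[0,\infty)$ recursively. Put $\psi_\emptyset=1$. For a forest with trees $T_1,\dots,T_k$, put $\psi_F=\prod_j\psi_{T_j}$. Finally, put $\psi_{[F]}=Q\psi_F$, where
\[
(Q\psi)(t)=\psi(t)-\int_0^te^{-x}\psi(t-x)\,dx .
\]
Then $\psi_F(0)=1$ and $\psi_{[\emptyset]}(t)=e^{-t}$. We claim that
\begin{equation}\label{eq:ode}
\psi_F'=-\sum_{i\in F}\psi_{F^i}.
\end{equation}
This is trivial for $\emptyset$, and it passes from trees to their disjoint union by the product rule. If it holds for $F$, then
\[
\psi_{[F]}'=Q(\psi_F')-e^{-t}=-\sum_{i\in F}\psi_{[F^i]}-\psi_{[\emptyset]} .
\]
This is \eqref{eq:ode} for $[F]$, with the last term belonging to the new root.

For nonempty $F$, induction shows that $\psi_F$ is a linear combination of functions $t^ke^{-lt}$ with integers $k\ge0$ and $l\ge1$. Integrating \eqref{eq:ode} thus gives $\sum_i\int_0^\infty\psi_{F^i}=1$. By uniqueness in \eqref{eq:rec},
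\[
f(F)=\int_0^\infty\psi_F(t)\,dt .
\]

\emph{Step 2: a random walk in the plane.} Define random variables $X_F\ge0$ by $X_\emptyset=0$ and $X_{[F]}=X_F+\xi$, where $\xi$ is an independent exponential variable of mean $1$. For a forest with trees $T_1,\dots,T_k$, let
\[
Z_F=\sum_{j=1}^k\sqrt{X_{T_j}}\;\omega_j,\qquad X_F=|Z_F|^2,
\]
where the $\omega_j$ are uniform unit vectors in the plane, and all the $X_{T_j}$ and $\omega_j$ are independent.

We claim that $\psi_F(t)=\E J(tX_F)$. This holds for $\emptyset$ and passes to disjoint unions by (J1). By (J2), the Laplace transform of $\E J(tX_F)$ is $\E[e^{-X_F/s}]/s$. Adding $\xi$ to $X_F$ multiplies it by $s/(s+1)$. The operator $Q$ multiplies Laplace transforms by the same factor, so the claim passes from $F$ to $[F]$. Consequently,
\begin{equation}\label{eq:ball}
f(F)=\lim_{s\downarrow0}\frac{\E[e^{-X_F/s}]}s\ge\frac1e\liminf_{s\downarrow0}\frac{\Pr(X_F\le s)}s .
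\end{equation}

\emph{Step 3: positivity.} By induction, $Z_F$ has an almost everywhere positive density for every nonempty $F$. Indeed, independent sums preserve this property, and the density of $X_{[F]}$ at $x>0$ is at least $e^{-x}\Pr(X_F\le x)>0$.

If $F$ has at least two trees, then $Z_F$ is a sum of two independent vectors with such densities $g_1$ and $g_2$. Its density is at least $\min(g_1,1)*\min(g_2,1)$. This convolution of two $L^2$ functions is continuous and everywhere positive. Hence the right side of \eqref{eq:ball} is positive. Each $F^i$ also has at least two trees, so $r_i=f(F^i)>0$.

\emph{Step 4: the size of the rewards.} If $\delta=0$, all rewards are $1/n$. Otherwise, every tree of $F^i$ contains at most a fraction $(\delta+1)/(m+1)\le2\gamma$ of the $n_i\le n$ agents of $F^i$. It therefore suffices to prove that $Nf(F)\ge1-o(1)$ as $\zeta\to0$, uniformly over forests $F$ with $N$ agents whose trees $T_j$ have at most $\zeta^3N$ agents each.

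By induction, $\E X_F=|F|$ and $\E X_F^2\le2|F|^2$ for every forest. For the second moments, use
\begin{align*}
\E X_{[F]}^2&=\E X_F^2+2|F|+2,\\
\E X_{F_1\sqcup F_2}^2&=\E X_{F_1}^2+\E X_{F_2}^2+4|F_1||F_2| .
\end{align*}
Put $y_j=X_{T_j}/N$. Then $\E\sum_jy_j=1$ and $\E\sum_jy_j^2\le2\zeta^3$. Let $\mathcal A$ be the event that $|\sum_jy_j-1|\le\zeta$ and $\max_jy_j\le\zeta$. The inequalities of Chebyshev and Markov give $\Pr(\mathcal A)\ge1-4\zeta$.

Let $I_s(y)=\int_0^\infty e^{-st}\prod_jJ(y_jt)\,dt$. By (J1) and (J2), $I_s(y)\ge0$ for every $y$ and every $s>0$. By Steps 1 and 2, $Nf(F)=\lim_{s\downarrow0}\E I_s(y)$. Suppose that $\zeta\le1/16$. On $\mathcal A$, concavity gives $\log(1+cy_jt)\ge16y_j\log(1+ct/16)$, so (J3) yields
\[
\Big|\prod_jJ(y_jt)\Big|\le(1+ct/16)^{-4\sum_jy_j}\le(1+ct/16)^{-2}.
\]
Dominated convergence now gives $Nf(F)\ge\E[\mathbf 1_{\mathcal A}I_0(y)]$. For fixed $t$, the product tends to $e^{-t}$ uniformly on $\mathcal A$ as $\zeta\to0$. By the same domination, $I_0(y)\to1$ uniformly on $\mathcal A$, which completes the proof.
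\end{proof}

\subsection{Acyclic Networks}

A single agent with three inviters is enough to destroy positivity.

\begin{proposition}\label{prop:dag}
On acyclic networks, no BB, IR and neutral mechanism always pays all silent agents equally.
\end{proposition}

\begin{proof}
Let $G$ consist of three disjoint paths from $S$ with three agents each, and an agent $z$ invited by the last agent of each path. Let $G_l$ be the network in which the $l$-th agent of the first path is silent. Write $g_l=f(G_l)$ and $f_l=f(l,4,4)$ for $l=1,2,3$.

Silencing one of the first three agents of the second or third path gives the same tree, up to names, in $G_l$ as in the tree with paths $(l,4,4)$. Comparing \eqref{eq:rec} for these two networks, we get
\[
g_1+\dots+g_l+g_l=f_1+\dots+f_l+2f_l .
\]
Expanding \eqref{eq:szego} for $k=3$ gives $3^9(f_1,f_2,f_3)=(2205,1704,1412)$. Hence $3^9(g_1,g_2,g_3)=(3307.5,\ 2004.75,\ 1416.375)$. By symmetry,
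\[
r_z(G)=1-3(g_1+g_2+g_3)=-\frac{149}{5832}<0. \qedhere
\]
\end{proof}

\section{Practical Considerations}\label{sec:practice}

\subsection{Strict Incentives}

A sponsor may want every invitation to be strictly profitable. By Theorem~\ref{thm:lower}, she cannot then guarantee the spread $q^\delta$ on all networks. However, she can come arbitrarily close.

\begin{theorem}
For every $\varepsilon>0$, there is a BB, IR and strongly PIC mechanism whose spread is at most $e^{2\varepsilon}(1+1/m)^\delta$ on every network.
\end{theorem}

\begin{proof}
Let $b_i\ge n_i$ be the number of edges of $G^i$. Run the bonus scheme with odds $\tilde\kappa_i=\kappa_i+\varepsilon/b_i^2$, where $\kappa_i$ is given by \eqref{eq:odds}. These odds are admissible by Lemma~\ref{lem:chain}(b).

For strictness, fix $i$. Neighbours of $S$ depend on nobody, so $C_i$ contains at most one of them. Choose a neighbour $u\notin C_i$ of $S$. Then $u\in V_i$, and $G^u$ contains all outgoing edges of $i$. Every deviation of $i$ therefore lowers $b_u$ and strictly raises $\tilde\kappa_u$. Lemma~\ref{lem:pic} gives BB, IR and strong PIC.

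For the spread, \eqref{eq:basic} implies $P_u\ge1/n_u$, so $\sum_un_u^{-2}\le\sum_up_u=1$. The new odds thus multiply each $K(U)$ by a factor between $1$ and $e^\varepsilon$. Let $r_i$, $K$ and $\lambda$ refer to the equalizing mechanism. By \eqref{eq:reward}, the new rewards satisfy
\[
e^{-\varepsilon}r_i\le\tilde r_i\le r_i+\frac{\varepsilon}{n_i^2K(C_i)} .
\]
By \eqref{eq:inside}, \eqref{eq:outside} and $n_i\ge2$, the last term is
\[
\frac{\varepsilon\lambda}{n_i}\cdot\frac n{n_i}K(D_i)K(V_i\setminus C_i)\le\varepsilon q^\delta\lambda .
\]
Hence $e^{-\varepsilon}\lambda\le\tilde r_i\le(1+\varepsilon)q^\delta\lambda$.
\end{proof}

\subsection{Computing the Rewards}

The reservoir rewards $P_i/n_i$ and the odds \eqref{eq:odds} can be computed with $n$ graph searches. We do not know a polynomial-time method for evaluating the expectation in \eqref{eq:reward} exactly. The lottery itself takes polynomially many steps, and sampling it does not harm the incentives. Implement it with one uniform random number for each step and one for each name, and mark $u$ if her number is below $\kappa_u/(1+\kappa_u)$.

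\begin{proposition}
For admissible odds and any fixed values of these numbers, paying the budget to the winner is a BB, IR and PIC mechanism.
\end{proposition}

\begin{proof}
BB and IR are immediate. Suppose that $i$ wins in her deviation $G'$. The explorations of $G$ and $G'$ agree until she is discovered, and afterwards for as long as she is the holder. Her own mark is the same in both networks. An agent of $V_i$ who is unmarked in $G'$ is also unmarked in $G$. So, whether $i$ wins in $G'$ by her mark or as the final holder, she wins in $G$ in the same way.
\end{proof}

The sponsor can therefore fix a number of independent runs in advance and split the budget evenly among them. BB, IR and PIC then hold exactly, and the rewards converge almost surely to those of Theorem~\ref{thm:main} as the number of runs grows.

\section{Conclusions}\label{sec:end}

We measured the inequality that invitation incentives force on a sponsor who has at least two neighbours and spends her whole budget. The spread $(1+1/m)^\delta$ is achievable on all networks, and this guarantee cannot be improved at one pair of parameters without a loss at another. Equal pay for silent agents is compatible with neutrality and positive rewards on trees, but not on all acyclic networks.

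Other undominated guarantees may be preferable when one agent controls most of the network. For large $\gamma$, the reservoir mechanism has spread at most $(1+\gamma)^2$, which is below $q^\delta$, while the lower bound is $1+\gamma$. We leave the best growth rate in this range open, together with the effect of Sybil attacks, which our mechanisms do not address.

\end{document}
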